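\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{thm}[defn]{Theorem}
\newtheorem{cor}[defn]{Corollary}

\title{Graphs and Path Equilibria: an Exact Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Which preferences over sequences of labels yield a path equilibrium in every finite arc-labelled digraph without dead ends? Le Roux gave a sufficient condition and a weaker necessary condition, and closed the gap for total orders. This paper gives a condition that is necessary and sufficient for arbitrary binary relations: the preference must be included in a relation that passes a test on finite trees with back arcs. The condition is decidable for finite unions of products of $\omega$-regular languages over finitely many labels. It also settles the questions that Le Roux left open. His sufficient condition is not necessary in general, although it is for strict weak orders and for preferences with open lower sections. Inclusion in a total order that is preserved by prefixing is always necessary. Finally, for networks in which parallel arcs are allowed, the paper characterises the routing policies that always admit a routing equilibrium.
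\end{abstract}

\section{Introduction}

Let every node of a finite arc-labelled digraph choose an outgoing arc. Each node then obtains an infinite sequence of labels. The choices form an equilibrium if no node prefers a sequence that other choices would have given it. Le Roux~\cite{LeRoux} proved that equilibria always exist when the preference is included in a \emph{subcontinuous E-prefix strict weak order}. He also proved a weaker necessary condition, and an equivalence for total orders. He left three questions open. Is the sufficient condition necessary? Can a preference guarantee equilibria although none of its linear extensions does? Does a specific candidate for this phenomenon guarantee equilibria?

The closest later results concern positional strategies in games. Gimbert and Zielonka~\cite{GZ} characterised the total preorders for which both players have positional optimal strategies in finite arenas, and this was extended to arena-independent memory in~\cite{BLORV}. Ohlmann~\cite{Ohlmann} treated infinite arenas. For $\omega$-regular objectives, positionality is characterised and decided in~\cite{CO}; see also~\cite{NP}. These works rank the outcomes totally, and they allow deviations with memory, so their problem differs from the present one. Non-total relations given by automata are studied in~\cite{BGR}, which decides whether one given game has a Nash equilibrium. For routing, see~\cite{Sobrinho} on totally ordered weights and~\cite{SF} on partial orders. To the author's knowledge, the gap left in~\cite{LeRoux} has remained open.

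\subsection{Contribution}

This paper tests a relation on \emph{palms}, which are finite trees with back arcs whose dead ends carry pairs of sequences. A palm is \emph{blocked} if each of its exits and each of its cycles is beaten by some sequence available on the spot. A relation is \emph{nonblocking} if it has no blocked palm. The test does not quantify over strategies. The results are as follows.

\begin{itemize}
\item An arbitrary binary relation guarantees equilibria \textit{iff} it is included in a nonblocking relation (theorem~\ref{thm:main}).
\item Over finitely many labels, this is decidable for finite unions of products of $\omega$-regular languages, hence for finite relations (theorem~\ref{thm:dec}).
\item The new condition is strictly weaker than the sufficient condition of~\cite{LeRoux}. A partial order with six pairs guarantees equilibria, whereas no strict weak order including it does. This answers the first two questions (corollary~\ref{cor:questions}).
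\item Every relation that guarantees equilibria is included in an E-prefix strict \emph{total} order (theorem~\ref{thm:main}). This answers the third question negatively.
\item The sufficient condition of~\cite{LeRoux} is necessary for strict weak orders and for relations with open lower sections (corollary~\ref{cor:classes}).
\item With parallel arcs allowed, a routing policy on non-empty words always admits a routing equilibrium \textit{iff} it is included in a strict total order for which prefixing preserves comparisons and makes every route worse (theorem~\ref{thm:routing}). The equivalence in~\cite{LeRoux} assumes that the policy is itself a total order.
\end{itemize}

Several tools are borrowed. Unfolding a graph up to the first repeated node is classical~\cite{EM,BG}, and the word ``palm'' comes from~\cite{Tarjan}. Passing to a maximal relation is in the spirit of the saturation technique of~\cite{CFGO}. Three ideas come from~\cite{LeRoux}: attaching auxiliary graphs that force a choice, running twice through a cycle to obtain subcontinuity, and seeking forward for better continuations.

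\subsection{Contents}

Section~\ref{sect:defs} defines equilibria and palms. Section~\ref{sect:rel} extends nonblocking relations to orders. Section~\ref{sect:suff} proves that the new condition is sufficient and gives examples. Section~\ref{sect:nec} proves that it is necessary. Section~\ref{sect:syn} states the main theorem and derives its consequences, the decision procedure, and the result on routing.

\subsection{Conventions}

A non-empty set $L$ of labels is fixed. The set of ultimately periodic infinite sequences over $L$ is written $U$, and $\alpha,\beta,\gamma,\delta$ range over $U$. For a finite word $u$ and $S\subseteq U$, let $uS=\{u\alpha\mid\alpha\in S\}$. A \emph{walk} is any sequence of consecutive arcs. It is \emph{simple} if it repeats no node, and its \emph{label} is the sequence of the labels of its arcs. In a rooted tree, every node counts as its own ancestor and descendant, and the root has depth $0$.

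Besides Zorn's lemma, two classical facts are used. Every acyclic relation is included in a strict total order~\cite{Szpilrajn}. A monotone map $f$ from a complete lattice to itself has a greatest fixed point, which lies above every $x$ such that $x\leq f(x)$~\cite{Tarski}.

\section{Dalographs and Palms}\label{sect:defs}

Subsection~\ref{subsect:dalo} recalls the setting of~\cite{LeRoux}, and subsection~\ref{subsect:palms} introduces the new condition.

\subsection{Dalographs and Equilibria}\label{subsect:dalo}

\begin{defn}[Dalograph, path, strategy]
A dalograph is a finite digraph with arcs labelled in $L$, in which every node has an outgoing arc. Self-loops are allowed, parallel arcs are not. A path is an infinite walk that always leaves a given node by the same arc. The labels of the paths from a node $o$ are said eligible at $o$, and they form the set $E(o)$. A strategy $s$ chooses one outgoing arc at each node, and $s(o)$ is the label of the path that it induces from $o$.
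\end{defn}

Each $E(o)$ is a finite non-empty subset of $U$, and a suffix of a path is a path.

\begin{defn}[Equilibrium]
A preference is any binary relation $\prec$ on $U$. A strategy $s$ is a $\prec$-equilibrium if $s(o)\not\prec\beta$ for all nodes $o$ and all $\beta\in E(o)$. The preference guarantees equilibria if every dalograph has a $\prec$-equilibrium.
\end{defn}

Guaranteeing equilibria is clearly inherited by subrelations. The sufficient condition of~\cite{LeRoux} uses the three notions below.

\begin{defn}
A preference is a strict weak order if it is asymmetric and its negation is transitive. It is E-prefix if $u\alpha\prec u\beta$ implies $\alpha\prec\beta$. It is subcontinuous if $u^\omega\prec\alpha\prec u\alpha$ holds for no $\alpha$ and no non-empty $u$.
\end{defn}

A strict total order is E-prefix \textit{iff} $\alpha<\beta$ implies $a\alpha<a\beta$ for all labels $a$.

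\subsection{Palms}\label{subsect:palms}

Informally, a palm describes a region of a dalograph where no choice has been made yet. A dead end with the pair $(\alpha,\beta)$ stands for a node outside the region that has obtained $\alpha$ while $\beta$ was eligible.

\begin{defn}[Palm]
A palm for a preference $\prec$ is a finite rooted tree, with arcs directed away from the root, together with some back arcs. A back arc leads from a node to one of its ancestors. All arcs are labelled in $L$, no two are parallel, and the root has an outgoing arc. The nodes without outgoing arcs are called tips, and the others are inner nodes. Every tip carries a pair $(\alpha,\beta)$ such that $\alpha\not\prec\beta$.
\end{defn}

An arc into a tip is an \emph{exit}. If its label is $a$ and the tip carries $(\alpha,\beta)$, its \emph{value} is $a\alpha$ and its \emph{type} is $(a\alpha,a\beta)$. A back arc from $o$ to $z$ and the tree arcs from $z$ to $o$ form a \emph{cycle}. The \emph{value} of a cycle at one of its nodes is $c^\omega$, where $c$ is the label of one turn starting from that node. Every closed walk that repeats only its starting node is such a cycle, as is seen by following it from a node of least depth.

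A \emph{descent} from an inner node $o$ is a walk that follows zero or more tree arcs between inner nodes and then takes one exit or one back arc. Descents determine which sequences compete at $o$.

\begin{defn}[Rivals]
The set $R(o)$ of rivals at an inner node $o$ is defined by induction on the depth of $o$. Each descent from $o$, say of label $t$, contributes as follows.
\begin{description}
\item[(R1)] If it ends at a tip carrying $(\alpha,\beta)$, it contributes $t\beta$.
\item[(R2)] If it ends with a back arc to a descendant $z$ of $o$, it contributes $tc^\omega$, where $c^\omega$ is the value at $z$ of the cycle of that back arc.
\item[(R3)] If it ends with a back arc to a proper ancestor $z$ of $o$, it contributes all of $tR(z)$.
\end{description}
A sequence $\alpha$ is beaten at $o$ if $\alpha\prec\gamma$ for some $\gamma\in R(o)$.
\end{defn}

Each $R(o)$ is finite and non-empty. The next definition is the central one.

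\begin{defn}[Nonblocking preference]
A palm is blocked if the value of every exit is beaten at the source of that exit, and every cycle has a node at which its value is beaten. A preference is nonblocking if no palm for it is blocked.
\end{defn}

Enlarging a preference makes more sequences beaten, but it allows fewer pairs at the tips. This is why the main theorem speaks of inclusion in a nonblocking preference.

\section{Binary Relations}\label{sect:rel}

Subsection~\ref{subsect:small} draws consequences from the palms with at most one cycle. Subsection~\ref{subsect:scales} uses them to build orders.

\subsection{Nonblocking Relations}\label{subsect:small}

Given a preference, define
\[D(\alpha)=\{\beta\mid\alpha\not\prec\beta\},\qquad C(a\alpha)=aD(\alpha)\quad(a\in L).\]
The possible types of exits are thus the pairs $(\alpha,\beta)$ with $\beta\in C(\alpha)$.

\begin{lem}\label{lem:ring}
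Let $\prec$ be nonblocking.
\begin{enumerate}
\item It is irreflexive, E-prefix, and subcontinuous.
\item Let $n\geq1$. Assume that $\beta_i\in C(\alpha_i)$ and $\alpha_i\prec t_i\beta_{i+1}$ for all $i$ modulo $n$, where the $t_i$ are finite words. Then $t=t_1\dots t_n$ is non-empty and $t^\omega\not\prec\alpha_1$.
\end{enumerate}
\end{lem}

\begin{proof}
If $t$ were empty in the second claim, a root with $n$ exits of types $(\alpha_i,\beta_i)$ would be a blocked palm. So $t$ is non-empty. For $n=1$ this says that $\alpha\not\prec\beta$ implies $a\alpha\not\prec a\beta$, so $\prec$ is E-prefix. If $c^\omega\prec c^\omega$, a single cycle labelled $c$ would be blocked. Hence $c^\omega\not\prec c^\omega$, and irreflexivity follows by E-prefix. In particular $\alpha\in C(\alpha)$ for all $\alpha$.

Now assume that $t^\omega\prec\alpha_1$. Take one cycle through the root, labelled $tt$. For each $i$, add an exit of type $(\alpha_i,\beta_i)$ at both nodes where the factor $t_i$ begins. Also add an exit of type $(\alpha_1,\alpha_1)$ at the root. Let $t_i$ begin at $o$. If this factor avoids the back arc, $t_i\beta_{i+1}\in R(o)$ by (R1). Otherwise the back arc is its last arc and $o$ is not the root, so $t_i\beta_{i+1}\in R(o)$ by (R3). Thus all exits are beaten. The cycle is beaten at the root by $\alpha_1$. So the palm is blocked, a contradiction.

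Subcontinuity is the case $n=1$ and $\beta_1=\alpha_1$ of the second claim.\qed
\end{proof}

\subsection{Scales}\label{subsect:scales}

A scale assigns to each sequence a set of sequences that it can withstand, in such a way that these sets are nested.

\begin{defn}[Scale]
A scale for $\prec$ is a family $(N(\alpha))_{\alpha\in U}$ of sets, any two of which are comparable by inclusion, such that
\[\alpha\in N(\alpha)\subseteq D(\alpha)\qquad\mbox{and}\qquad aN(\alpha)\subseteq N(a\alpha).\]
It is closed if $\bigcap_{n\geq0}N(u^n\alpha)\subseteq N(u^\omega)$ for all $\alpha$ and all non-empty $u$.
\end{defn}

\begin{lem}\label{lem:scale}
Every nonblocking preference has a scale.
\end{lem}

\begin{proof}
Write $\alpha\lhd\alpha'$ if $C(\alpha')\not\subseteq D(\alpha)$. A cycle of $\lhd$ would contradict lemma~\ref{lem:ring}, with all $t_i$ empty. So $\lhd$ is included in a strict total order $\sqsubset$. Let $N(\alpha)=\bigcup_{\alpha'\sqsubseteq\alpha}C(\alpha')$. These sets are nested, and $\alpha\in C(\alpha)\subseteq N(\alpha)$. If $\alpha'\sqsubseteq\alpha$ then $\alpha\lhd\alpha'$ fails, so $N(\alpha)\subseteq D(\alpha)$. Finally $aN(\alpha)\subseteq aD(\alpha)=C(a\alpha)\subseteq N(a\alpha)$.\qed
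\end{proof}

Comparing the sets $N(\alpha)$ themselves need not give an E-prefix relation, so they will be shrunk. For any family $\mathcal N$ of nested subsets of $U$, let $X$ be the set of intersections of subfamilies of $\mathcal N$, the empty intersection being $U$. The members of $X$ are nested too. Indeed, let $x,y\in X$ with $x\not\subseteq y$. Some $N\in\mathcal N$ includes $y$ but not $x$. Every member of $\mathcal N$ that includes $x$ must then include $N$, so $y\subseteq x$.

For $x\in X$ and $a\in L$, let $f_a(x)$ be the least member of $X$ that includes $ax$. Let $f_{a_1\dots a_n}=f_{a_1}\circ\dots\circ f_{a_n}$. All these maps are monotone.

\begin{lem}\label{lem:orders}
A preference with a scale is included in an E-prefix strict total order. A preference with a closed scale is included in a subcontinuous E-prefix strict weak order.
\end{lem}

\begin{proof}
Build $X$ and the $f_a$ from the scale. Let
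\[I(\alpha)=\{x\in X\mid\alpha\in x\subseteq N(\alpha)\}.\]
This set has a greatest element and is closed under non-empty intersections, so it is a complete lattice. Since $aN(\alpha)\subseteq N(a\alpha)$, the map $f_a$ sends $I(\alpha)$ into $I(a\alpha)$.

The first step is to choose $p(\alpha)\in I(\alpha)$ for all $\alpha$ so that
\begin{equation}\label{eq:p}
p(a\alpha)=f_a(p(\alpha)).
\end{equation}
For a periodic sequence $r^\omega$ with $r$ as short as possible, let $p(r^\omega)$ be the greatest fixed point of $f_r$ on $I(r^\omega)$. Assume that $a\alpha$ is periodic, with shortest period $au$. Then $\alpha$ has shortest period $ua$. The set $f_a(p(\alpha))$ is a fixed point of $f_{au}$ in $I(a\alpha)$, so $f_a(p(\alpha))\subseteq p(a\alpha)$. Likewise $f_u(p(a\alpha))\subseteq p(\alpha)$, and applying $f_a$ gives $p(a\alpha)\subseteq f_a(p(\alpha))$. So (\ref{eq:p}) holds when $a\alpha$ is periodic. For the other sequences, take (\ref{eq:p}) as a definition, by induction on the length of the preperiod.

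Let $\alpha<_p\beta$ mean $p(\alpha)\subsetneq p(\beta)$. This is a strict weak order, and it is E-prefix by (\ref{eq:p}) and monotonicity. If $\alpha\prec\beta$, then $\beta$ belongs to $p(\beta)$ but not to $p(\alpha)\subseteq D(\alpha)$. So $<_p$ includes $\prec$.

For the first claim, order $L$ totally. To $\alpha=a_0a_1\dots$ associate the key
\[\big(p(a_0a_1\dots),\ a_0,\ p(a_1a_2\dots),\ a_1,\ \dots\big),\]
and compare keys lexicographically. This defines a strict total order $<$ that includes $<_p$. If $\alpha<\beta$ then $p(\alpha)\subseteq p(\beta)$, so $p(a\alpha)\subseteq p(a\beta)$, so $a\alpha<a\beta$. Hence $<$ is E-prefix.

For the second claim, let the scale be closed and assume that $u^\omega<_p\alpha<_pu\alpha$. Let $r$ be the shortest period of $u^\omega$, so $u$ is a power of $r$, and let $x=p(\alpha)$. Since $f_r(x)\subseteq x$ would give $f_u(x)\subseteq x$, one has $x\subseteq f_r(x)$. Thus $x\subseteq p(r^n\alpha)\subseteq N(r^n\alpha)$ for all $n$, so $x\subseteq N(r^\omega)$. Also $r^\omega\in p(r^\omega)\subseteq x$, so $x\in I(r^\omega)$. Therefore $x$ is included in the greatest fixed point $p(r^\omega)$, which contradicts $u^\omega<_p\alpha$.\qed
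\end{proof}

\section{Equilibrium Existence}\label{sect:suff}

Subsection~\ref{subsect:proof} shows that nonblocking preferences guarantee equilibria. Subsection~\ref{subsect:ex} shows that this strictly extends the existence theorem of~\cite{LeRoux}.

\subsection{The Proof}\label{subsect:proof}

The equilibrium is built by adding one node or one cycle at a time. At each step the remaining nodes are unfolded into a palm, which indicates what to add.

\begin{thm}\label{thm:suff}
A nonblocking preference guarantees equilibria.
\end{thm}

\begin{proof}
Fix a dalograph. Say that a set $Z$ of nodes is \emph{settled} by a choice of one outgoing arc at each of its nodes if the chosen arcs stay in $Z$, and the resulting sequences satisfy $s(o)\not\prec\beta$ for all $o\in Z$ and $\beta\in E(o)$. Here $E(o)$ refers to the whole dalograph. The empty set is settled, so it suffices to enlarge any settled set $Z$ that misses some node $r$.

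Build a palm whose inner nodes are the simple walks that start at $r$ and avoid $Z$. Its root is the walk of length zero. Let $x$ be such a walk, ending at $o$. Each arc from $o$ to a node $o'$ gives the following arcs from $x$, with the same label.
\begin{itemize}
\item If $o'\in Z$, then for each $\beta\in E(o')$, an exit to a new tip carrying $(s(o'),\beta)$. This pair is allowed because $Z$ is settled.
\item If $o'$ occurs in $x$, a back arc to the prefix of $x$ that ends at $o'$.
\item Otherwise, a tree arc to the walk $x$ extended by this arc.
\end{itemize}

One has $E(o)\subseteq R(x)$, by induction on the depth of $x$. Indeed, take a path from $o$ and follow it in the palm from $x$, until it enters $Z$ or takes a back arc. If it enters $Z$ at $o'$, the label of its remainder is in $E(o')$, and (R1) applies to the corresponding exit. If it takes a back arc to a descendant of $x$, it has returned to a node that it already left. It then repeats that cycle forever, and (R2) applies. If it takes a back arc to a proper ancestor $z$ of $x$, the label of its remainder is in $R(z)$ by induction hypothesis, and (R3) applies.

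The palm is not blocked, which leaves two cases. First case, some exit is not beaten. It comes from an arc labelled $a$ from some $o\notin Z$ to some $o'\in Z$, and $a\,s(o')\not\prec\beta$ for all $\beta\in E(o)$. Choosing this arc settles $Z\cup\{o\}$. Second case, some cycle is beaten at none of its nodes. It comes from a cycle of the dalograph that has distinct nodes and avoids $Z$. Choosing its arcs settles the union of $Z$ and these nodes.\qed
\end{proof}

\subsection{Examples}\label{subsect:ex}

The first family of examples recovers the theorem of~\cite{LeRoux}. The proof adapts the seeking-forward procedure of that paper.

\begin{lem}\label{lem:old}
A subcontinuous E-prefix strict weak order is nonblocking.
\end{lem}

\begin{proof}
Write $\alpha\leq\beta$ for $\beta\not\prec\alpha$. This is a total preorder, preserved by prefixing. Given a palm, go down from the root as follows. At each visited node $o$, hold a greatest element $V(o)$ of $R(o)$ and a descent that contributes it. At the root, any such pair will do.

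Assume that the descent held at $o$ starts with a tree arc, labelled $a$, to an inner node $o'$. Then $V(o)=a\delta$, where the rest of the descent contributes $\delta$ to $R(o')$. (If the descent returns to $o$, this uses (R3) and the fact that the value of its cycle is in $R(o)$.) Move to $o'$. If $\delta$ is greatest in $R(o')$, hold it together with the rest of the descent. Otherwise \emph{switch} to a greatest element. In both cases $V(o)\leq aV(o')$.

The process stops at a node $o$ whose descent is a single arc, labelled $a$. If this arc leads to a tip carrying $(\alpha,\beta)$, then $V(o)=a\beta\leq a\alpha$, so this exit is not beaten.

Otherwise it is a back arc to some $z$, and $V(o)\in aR(z)$, so $V(o)\leq aV(z)$. Such an inequality now holds along every arc of the cycle. So if the value of the cycle is at least $V$ at one node, the same holds at all its nodes, and the cycle is nowhere beaten. If no switch occurred on the cycle after $z$, the descent held at $z$ is the cycle itself, and $V(z)$ is its value. Else a switch occurred at some node $o'\neq z$ of the cycle, say from $\delta$. Let $c$ label one turn from $o'$. The inequalities along the cycle give $\delta\prec V(o')\leq c\delta$. Subcontinuity yields $\delta\leq c^\omega$, so $V(o')\leq c\delta\leq c^\omega$.\qed
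\end{proof}

The second example is out of reach of that theorem. Let $a$, $b$, $0$, $1$ be distinct labels, and let $\prec_e$ be the strict partial order, with six pairs, made of the two chains
\[a^\omega\prec_e0^\omega\prec_eb1^\omega\qquad\mbox{and}\qquad b^\omega\prec_e1^\omega\prec_ea0^\omega.\]

\begin{lem}\label{lem:example}
The preference $\prec_e$ is nonblocking, and it is included in no subcontinuous strict weak order.
\end{lem}

\begin{proof}
Let $<$ be a subcontinuous strict weak order including $\prec_e$, and let $\leq$ be the associated total preorder. Since $a^\omega<0^\omega$, subcontinuity gives $a0^\omega\leq0^\omega$. Similarly $b1^\omega\leq1^\omega$. So $0^\omega<b1^\omega\leq1^\omega<a0^\omega\leq0^\omega$, which is absurd.

Now assume that some palm for $\prec_e$ is blocked. Only constant sequences can be beaten, so all exits and all cycles have constant values. Say that a sequence is \emph{read} from an inner node if it is $t\beta$, where $t$ labels a walk from that node to a tip carrying some $(\alpha,\beta)$, or if it labels a walk from that node that eventually repeats one cycle forever. By unwinding (R3), every $\gamma\in R(o)$ is read from $o$, along a walk that starts with a self-loop only if $\gamma$ is constant. Call $o$ an $A$-node if $a0^\omega\in R(o)$, and a $B$-node if $b1^\omega\in R(o)$.

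If $0^\omega$ is read from an inner node, arcs labelled $0$ lead from there to an exit or a cycle of value $0^\omega$. This value is beaten, necessarily by $b1^\omega$. So a simple walk with label in $0^*$ leads from that node to a $B$-node. Symmetrically, if $1^\omega$ is read from an inner node, a simple walk with label in $1^*$ leads to an $A$-node.

At an $A$-node, the walk reading $a0^\omega$ does not start with a self-loop. It does not start with an exit either: that exit would have value $a^\omega$, so its tip would carry the forbidden pair $(a^\omega,0^\omega)$. So an arc labelled $a$ leads to another inner node, from which $0^\omega$ is read. The situation at $B$-nodes is symmetric.

The palm has an exit or a cycle, which is beaten. So some $R(o)$ contains $0^\omega$, $1^\omega$, $a0^\omega$, or $b1^\omega$, and by the above there is an $A$-node. Therefore there is an infinite walk without self-loops, labelled
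\[a\,0^{n_1}\,b\,1^{n_2}\,a\,0^{n_3}\,b\,1^{n_4}\dots\qquad(n_i\geq0),\]
in which each block of digits is a simple walk. Its first repeated node closes a cycle with at least two arcs. The labels on this cycle are all equal, so it lies within one block of digits. This contradicts the simplicity of the blocks.\qed
\end{proof}

\section{Preservation of Equilibrium Existence}\label{sect:nec}

In~\cite{LeRoux}, a preference is enlarged by specific closures that preserve equilibrium existence. This section enlarges it as far as possible, and shows that the result is nonblocking.

For use in the decision procedure, fix an equivalence relation $\sim$ on $U$ such that $\alpha\sim\beta$ implies $a\alpha\sim a\beta$. A preference is \emph{invariant} if whether $\alpha\prec\beta$ depends only on the classes of $\alpha$ and $\beta$. When $\sim$ is equality, all preferences are invariant. A preference is \emph{saturated} if it is maximal among the invariant preferences that guarantee equilibria.

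The next lemma says that every pair missing from a saturated preference is forced to occur in some dalograph.

\begin{lem}\label{lem:witness}
Every invariant preference that guarantees equilibria is included in a saturated one. If $\prec$ is saturated and $\alpha\not\prec\beta$, there is a dalograph, called a witness for $(\alpha,\beta)$, in which every $\prec$-equilibrium $s$ has a node $o$ such that $s(o)\sim\alpha$ and $\beta'\sim\beta$ for some $\beta'\in E(o)$.
\end{lem}

\begin{proof}
A dalograph has finitely many eligible sequences. On these, the union of a non-empty chain of preferences coincides with one member of the chain. So unions of chains preserve the guarantee of equilibria, and Zorn's lemma gives the first claim.

For the second claim, add to $\prec$ all pairs $(\alpha',\beta')$ with $\alpha'\sim\alpha$ and $\beta'\sim\beta$. By maximality, some dalograph has no equilibrium for the enlarged preference. Each of its $\prec$-equilibria must fail because of an added pair.\qed
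\end{proof}

A rival may be read along a walk that crosses itself, whereas eligible sequences come from paths. Doubling every subtree removes this difference. The \emph{double} of a palm has a node $(o,e)$ for each node $o$ and each binary word $e$ whose length is the depth of $o$. A tree arc from $o$ to $o'$ gives arcs from $(o,e)$ to $(o',e0)$ and to $(o',e1)$. A back arc from $o$ to $z$ gives an arc from $(o,e)$ to $(z,e')$, where $e'$ is the prefix of $e$ of the appropriate length. Labels and the pairs at the tips are copied.

\begin{lem}\label{lem:double}
Let $\gamma\in R(o)$. From every node $(o,e)$ of the double, there is either a path labelled $\gamma$, or a simple walk labelled $t$ to a tip carrying some $(\alpha,\beta)$ with $\gamma=t\beta$.
\end{lem}

\begin{proof}
For a bit $i$, let $H_i(o,e)$ be the set of the proper descendants of $(o,e)$ whose binary word starts with $ei$. Prove by induction on the depth of $o$ that, for either $i$, the path or walk can moreover be chosen to avoid $H_i(o,e)$.

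Take a descent that contributes $\gamma$, and follow it from $(o,e)$ using the bit $1-i$ at every tree arc. In case (R1) this is the required walk. In case (R2), repeating the cycle that was just closed gives the required path.

In case (R3) one reaches a proper ancestor $(z,e')$ of $(o,e)$, and some $\gamma'\in R(z)$ remains to be read. Let $j$ be the bit that follows $e'$ in $e$. By induction hypothesis there is a path or simple walk for $\gamma'$ from $(z,e')$ that avoids $H_j(z,e')$. This set contains all descendants of $(o,e)$. So it contains $H_i(o,e)$ and all the nodes visited before $(z,e')$. The concatenation is therefore as required.\qed
\end{proof}

It remains to plug witnesses into the tips. The relevant node of a witness depends on the equilibrium, so the construction provides for all possibilities at once.

\begin{thm}\label{thm:nec}
A saturated preference is nonblocking.
\end{thm}

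\begin{proof}
Let $P$ be a blocked palm for a saturated preference, and let $P'$ be its double. For each tip $\tau$ of $P'$, take a witness $g_\tau$ for its pair, the $g_\tau$ being disjoint. For each function $\varphi$ that selects one node $\varphi(\tau)$ in every $g_\tau$, add a fresh copy $P_\varphi$ of $P'$, in which every tip $\tau$ is deleted and its exit is redirected to $\varphi(\tau)$. (If there is no tip, there is one such function.) Distinct exits of a copy enter distinct witnesses, so no parallel arcs arise, and the result is a dalograph.

Let $s$ be an equilibrium of this dalograph. No arc leaves $g_\tau$, so $s$ restricts to an equilibrium of $g_\tau$. Let $\varphi(\tau)$ be the node that lemma~\ref{lem:witness} provides for it, and consider the copy $P_\varphi$.

For every $\gamma\in R(o)$, some $\gamma'\sim\gamma$ is eligible at each node $(o,e)$ of $P_\varphi$. This is immediate if lemma~\ref{lem:double} gives a path. Otherwise it gives a simple walk labelled $t$ to a tip $\tau$ carrying $(\alpha,\beta)$, with $\gamma=t\beta$. Continue from $\varphi(\tau)$ with a path labelled $\beta'\sim\beta$. That path stays in $g_\tau$, so the concatenation is a path, and $t\beta'\sim\gamma$. By invariance, and since $s$ is an equilibrium, the sequence that $s$ induces at $(o,e)$ is therefore not beaten at $o$ in $P$.

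Now follow $s$ from the root of $P_\varphi$ until it first takes an exit or a back arc. If it takes an exit, the sequence induced at the source is equivalent to the value of the corresponding exit of $P$, which is beaten. If it takes a back arc, then $s$ chooses all arcs of a copy of a cycle of $P$, and the value of this cycle is beaten at some node. Both cases are contradictory.\qed
\end{proof}

\section{Sufficient Condition and Necessary Condition}\label{sect:syn}

Subsection~\ref{subsect:syn} combines the results above. Subsection~\ref{subsect:dec} turns the condition into an algorithm, and subsection~\ref{subsect:routing} applies it to routing.

\subsection{Synthesis}\label{subsect:syn}

The main theorem makes no assumption on the preference.

\begin{thm}\label{thm:main}
For every binary relation $\prec$ on $U$, the following implications hold.
\[\begin{array}{c}
\mbox{$\prec$ is included in a subcontinuous E-prefix strict weak order.}\\
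\Downarrow\\
\mbox{$\prec$ is included in a nonblocking preference.}\\
\Updownarrow\\
\mbox{$\prec$ guarantees equilibria.}\\
\Downarrow\\
\mbox{$\prec$ is included in an E-prefix strict total order.}
\end{array}\]
\end{thm}

\begin{proof}
The first implication is lemma~\ref{lem:old}. The equivalence follows from theorem~\ref{thm:suff} in one direction, and from lemma~\ref{lem:witness} and theorem~\ref{thm:nec} in the other, with equality for $\sim$. The last implication then follows from lemmas~\ref{lem:scale} and~\ref{lem:orders}.\qed
\end{proof}

The three questions of~\cite{LeRoux} can now be answered. The candidate proposed there consists of the comparisons in the second item below.

\begin{cor}\label{cor:questions}
Assume that there are at least four labels.
\begin{enumerate}
\item The partial order $\prec_e$ guarantees equilibria but does not meet the sufficient condition of~\cite{LeRoux}. No strict weak order including it guarantees equilibria. In particular, none of its linear extensions does.
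\item No preference with $a^\omega\prec cb^\omega\prec da^\omega$ and $db^\omega\prec ca^\omega\prec b^\omega$ guarantees equilibria.
\end{enumerate}
\end{cor}

\begin{proof}
By theorem~\ref{thm:main} and lemma~\ref{lem:ring}, a preference that guarantees equilibria is subcontinuous. So the first item follows from lemma~\ref{lem:example} and theorem~\ref{thm:suff}.

For the second item, it was observed in~\cite{LeRoux} that no E-prefix strict total order contains these pairs. Indeed $a^\omega<b^\omega$ gives $ca^\omega<cb^\omega<da^\omega<db^\omega<ca^\omega$, while $b^\omega<a^\omega$ gives $a^\omega<cb^\omega<ca^\omega<b^\omega$. Conclude by theorem~\ref{thm:main}.\qed
\end{proof}

The earlier condition is nevertheless exact for two large classes. Say that $\prec$ has \emph{open lower sections} if, whenever $\alpha\prec\beta$, some finite prefix $u$ of $\alpha$ satisfies $u\gamma\prec\beta$ for all $\gamma$. An example is strict improvement in each of finitely many continuous real payoffs.

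\begin{cor}\label{cor:classes}
Assume that $\prec$ is a strict weak order or has open lower sections. It guarantees equilibria iff it is included in a subcontinuous E-prefix strict weak order. With open lower sections, all four statements of theorem~\ref{thm:main} are equivalent.
\end{cor}

\begin{proof}
Let $\prec$ be a strict weak order that guarantees equilibria. Write $\alpha\prec^*\beta$ if $u\alpha\prec u\beta$ for some finite word $u$. This is the least E-prefix relation including $\prec$. By theorem~\ref{thm:main} and lemma~\ref{lem:ring}, it is included both in a strict total order and in a subcontinuous relation, so it is asymmetric and subcontinuous. Its negation is an intersection of transitive relations, one for each $u$. So $\prec^*$ is the required strict weak order.

Now let $\prec$ have open lower sections and be included in an E-prefix strict total order $<$. Let $N(\alpha)$ be the set of those $\beta$ such that every finite prefix of $\alpha$ extends to some $\alpha'\geq\beta$. These sets are downward closed for $<$, hence nested. Clearly $\alpha\in N(\alpha)$ and $aN(\alpha)\subseteq N(a\alpha)$. Openness gives $N(\alpha)\subseteq D(\alpha)$. This scale is closed, because each finite prefix of $u^\omega$ is a prefix of some $u^n\alpha$. Conclude by lemma~\ref{lem:orders}. The remaining implications are in theorem~\ref{thm:main}.\qed
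\end{proof}

\subsection{Decidability}\label{subsect:dec}

In this subsection $L$ is finite. A preference is \emph{recognisable} if it is the restriction to $U$ of a finite union of products $A_i\times B_i$, where the $A_i$ and $B_i$ are given by B\"uchi automata. The aim is to bound the size of a smallest blocked palm.

The following construction is standard~\cite{Buchi}. Take the disjoint union of the automata. Let the \emph{class} $[\alpha]$ be the set of states from which $\alpha$ is accepted, and let $Q$ be the finite set of classes of members of $U$. For a finite word $u$, let $h(u)$ record which pairs of states are linked by a run on $u$, and which by a run on $u$ through an accepting state. Then $h$ has finitely many values, $h(u)$ and $h(v)$ determine $h(uv)$, $h(u)$ and $[\alpha]$ determine $[u\alpha]$, and $h(u)$ determines $[u^\omega]$ for non-empty $u$. All these data are computable, and so is a representative of each class. Write $a[\alpha]$ for $[a\alpha]$.

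Let $\sim$ be equality of classes. The given preference is invariant, and the invariant preferences are just the relations on $Q$. For the next two lemmas, fix any invariant preference $\prec$.

A blocked palm will be built from the root downwards. A \emph{history} is a sequence $\sigma=S_0a_0S_1\dots a_{k-1}S_k$, with $a_i\in L$ and $S_i\subseteq Q$. It describes a branch, with the classes of some rivals promised at each node. A \emph{task} is a triple $(\sigma,j,q)$ with $0\leq j\leq k$ and $q\in Q$. It asks to complete a descent that began at depth $j$, with a remainder of class $q$.

\begin{defn}[Moves]
The moves for a task $(\sigma,j,q)$ are of three kinds. Each has a label $a$.
\begin{itemize}
\item An exit move has classes $q_1\not\prec q_2$ such that $aq_2=q$, and $aq_1\prec q'$ for some $q'\in S_k$.
\item A back move has a depth $i\leq k$ such that
\[[(a_m\dots a_{k-1}\,a\,a_i\dots a_{m-1})^\omega]\prec q'\]
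for some $m$ with $i\leq m\leq k$ and some $q'\in S_m$. In addition, $q\in aS_i$ if $i<j$, and $q=[(a\,a_i\dots a_{k-1})^\omega]$ if $i\geq j$.
\item A down move has a set $S\subseteq Q$ and a class $q'$ such that $aq'=q$. Its successor is the task $(\sigma aS,j,q')$.
\end{itemize}
No task is $0$-solvable. The task $(\sigma,j,q)$ is $(n+1)$-solvable if one can choose a move for it, and a move for each task $(\sigma,k,q')$ with $q'\in S_k$, so that back moves to the same depth have the same label and all successors are $n$-solvable.
\end{defn}

Such a choice consists of at most $K=|Q|+1$ moves. Call a task \emph{initial} if $k=0$. Solving an initial task amounts to building a blocked palm.

\begin{lem}\label{lem:tasks}
If some palm is blocked, some initial task is $n$-solvable for some $n$. If an initial task is $n$-solvable, some palm of depth at most $n$ and outdegree at most $K$ is blocked.
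\end{lem}

\begin{proof}
Take a blocked palm. For an inner node $o$ of depth $k$, let $\sigma(o)$ be the history of its branch, where $S_i$ is the set of classes of all rivals at depth $i$. For $j\leq k$, define $R_j(o)$ like $R(o)$, except that (R2) is used for back arcs to depths at least $j$, and (R3) for back arcs to smaller depths. Thus $R_k(o)=R(o)$.

For every $j\leq k$ and $\gamma\in R_j(o)$, the task $(\sigma(o),j,[\gamma])$ is solvable, by induction on the height of the subtree of $o$. Indeed, for this task and for each task $(\sigma(o),k,q')$ with $q'\in S_k$, take the first arc of a descent that contributes a sequence of the required class. An exit or a back arc gives a legal move because the palm is blocked. A tree arc to an inner node $o'$ leaves a remainder in $R_j(o')$ or $R_k(o')$ respectively, so it gives a down move with a solvable successor. The constraint on labels holds because no arcs are parallel. At the root this proves the first claim.

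Conversely, start with a root for an $n$-solvable initial task, and turn the chosen moves into arcs. An exit move gives a tip carrying representatives of $q_1$ and $q_2$. The back moves to one depth give one back arc. A down move gives a new child, where the construction goes on with the successor. This yields a palm within the stated bounds.

At a node $o$ of depth $k$, every $q'\in S_k$ is the class of a rival, by induction on $k$. To see this, follow the move chosen for $(\sigma,k,q')$, then the move chosen for its successor, and so on. The second component of these tasks remains $k$, and the moves form a descent from $o$. It contributes a sequence of class $q'$: by (R1) if it ends with an exit, by (R2) if it returns to a depth $i\geq k$, and by (R3) and the induction hypothesis if it returns to a depth $i<k$. The conditions on exit moves and back moves now say that the palm is blocked.\qed
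\end{proof}

Histories are unbounded, but only a bounded part of their information matters.

\begin{lem}\label{lem:bound}
From the automata one can compute a number $n_0$ such that every solvable task is $n_0$-solvable.
\end{lem}

\begin{proof}
The \emph{profile} of a depth $i\leq k$ in a history consists of $S_i$, of $h(a_i\dots a_{k-1})$, and of the set
\[\big\{\big(h(a_i\dots a_{m-1}),\,S_m,\,h(a_m\dots a_{k-1})\big)\mid i\leq m\leq k\big\}.\]
There are finitely many profiles, and that of $k$ is determined by $S_k$. A task $(\sigma,j,q)$ splits the depths into three \emph{ranges}: $i<j$, then $j\leq i<k$, then $i=k$. Its \emph{signature} consists of $q$, of $S_k$, and of the number of depths of each profile in each range, capped at $K$. Let $n_0$ be a computable upper bound on the number of signatures.

Being $n$-solvable depends only on the signature, by induction on $n$. Consider two tasks with the same signature, and a choice of moves showing that the first is $(n+1)$-solvable. Keep the exit moves and the down moves. The back moves aim at no more than $K$ depths. Map these injectively to depths of the second task, preserving profiles and ranges. The moves remain legal, since the legality of a back move depends on its depth only through the profile and the range. Injectivity preserves the constraint on labels.

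Corresponding successors have equal signatures. Indeed, when $aS$ is appended to a history, the new profile of a depth is a function of its old profile, $a$, and $S$. Moreover, each of the first two ranges of a successor is a union of old ranges, the same union for both tasks. So the old capped numbers determine the new ones. By induction hypothesis the second task is $(n+1)$-solvable.

The sets of $n$-solvable tasks are thus unions of signature classes. They increase with $n$, and they are constant as soon as two consecutive ones agree. So they are constant from $n_0$ on.\qed
\end{proof}

\begin{thm}\label{thm:dec}
It is decidable whether a recognisable preference over finitely many labels guarantees equilibria.
\end{thm}

\begin{proof}
By lemma~\ref{lem:witness} and theorems~\ref{thm:suff} and~\ref{thm:nec}, it does so \textit{iff} it is included in an invariant nonblocking preference. Enumerate the finitely many relations on $Q$ that include it. For each one, lemmas~\ref{lem:tasks} and~\ref{lem:bound} reduce the search for a blocked palm to the finitely many palms of depth at most $n_0$ and outdegree at most $K$ whose tips carry the fixed representatives. Each of these is tested by computing its rivals.\qed
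\end{proof}

\subsection{Application to Network Routing}\label{subsect:routing}

In routing, going round a cycle forever is never acceptable, and this simplifies the condition. The definition follows~\cite{LeRoux}, with two conventions that the proof uses: parallel arcs are allowed, and only non-empty words are compared.

\begin{defn}
A routing policy is a binary relation $\prec^r$ on $L^+$. A routing problem is a finite digraph with arcs labelled in $L$, possibly parallel, and with a target that has no outgoing arc and is reachable from every node. A routing equilibrium chooses an outgoing arc at every other node, so that from each such node the chosen arcs lead to the target, with a label $v$ such that $v\not\prec^rw$ for all labels $w$ of simple walks from that node to the target.
\end{defn}

\begin{thm}\label{thm:routing}
Let $\prec^r$ be any routing policy. All routing problems have routing equilibria iff $\prec^r$ is included in a strict total order $<$ on $L^+$ such that, for all $u,v,w\in L^+$,
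\[uv<v\qquad\mbox{and}\qquad v<w\,\Rightarrow\,uv<uw.\]
\end{thm}

\begin{proof}
Right-to-left. Let $B(o)$ be the greatest label of a simple walk from $o$ to the target. Deleting a cycle from a walk to the target increases its label, so $B(o)$ is greatest among all such walks. Let $o$ choose the first arc of a walk labelled $B(o)$. If this arc has label $a$ and leads to a node $o'$ other than the target, then $B(o)=aB(o')$. By induction on the length of $B(o)$, the chosen arcs lead to the target with label $B(o)$.

Left-to-right. Add a marked copy $\bar a$ of each label $a\in L$, and work with sequences over the enlarged set of labels. A sequence $\alpha$ is \emph{marked} if it contains a marked label. In this case, let $\rho(\alpha)\in L^+$ be its prefix up to and including the first marked label, with the mark erased. Let $\alpha\prec_0\beta$ hold if $\beta$ is marked, and either $\alpha$ is unmarked or $\rho(\alpha)\prec^r\rho(\beta)$.

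The preference $\prec_0$ guarantees equilibria. Indeed, given a dalograph, redirect its marked arcs to a new target, erase the marks, and delete the nodes that cannot reach the target. Take a routing equilibrium and extend it arbitrarily to the deleted nodes. At a deleted node, no marked sequence is eligible. At any other node the induced sequence is marked, and $\rho$ maps it to the label of the route. Also, $\rho$ maps each marked eligible sequence to the label of a simple walk to the target. So this is a $\prec_0$-equilibrium.

By theorem~\ref{thm:main}, $\prec_0$ is included in a nonblocking preference $\prec$, to which $C$ and $D$ now refer. For marked sequences, write $\alpha\lhd\alpha'$ if $L^*C(\alpha')\not\subseteq D(\alpha)$. By lemma~\ref{lem:ring}, a cycle of $\lhd$ would give $t\in L^+$ and a marked $\alpha_1$ with $t^\omega\not\prec\alpha_1$, whereas $t^\omega\prec_0\alpha_1$. So $\lhd$ is included in a strict total order $\sqsubset$ on the marked sequences. Let $N(\alpha)=\bigcup_{\alpha'\sqsubseteq\alpha}L^*C(\alpha')$. As in lemma~\ref{lem:scale}, these sets are nested, $\alpha\in N(\alpha)\subseteq D(\alpha)$, and $aN(\alpha)\subseteq N(a\alpha)$. In addition $aN(\alpha)\subseteq N(\alpha)$ for $a\in L$. Build $X$ and the $f_a$ from these sets as in subsection~\ref{subsect:scales}. Then $f_a(x)\subseteq x$ for all $x\in X$ and $a\in L$.

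For $w=ua\in L^+$ with $a\in L$, let $\hat w=u\bar a^\omega$. Define $p(a)=N(\hat a)$ and $p(aw)=f_a(p(w))$. By induction $\hat w\in p(w)\subseteq N(\hat w)$. So $v\prec^rw$ implies $\hat w\notin p(v)$, hence $p(v)\subsetneq p(w)$. To $w=a_1\dots a_n$ associate the key
\[\big(p(a_1\dots a_n),\ p(a_2\dots a_n),\ \dots,\ p(a_n),\ \top\big),\]
where $\top$ lies above all of $X$. Compare words by the lexicographic order of their keys, and break ties by a dictionary order. This is a strict total order $<$ that includes $\prec^r$.

The key of $av$ is that of $v$ preceded by $f_a(p(v))$. Since $f_a$ is monotone, $v<w$ implies $av<aw$. Since $f_a(x)\subseteq x$, keys are non-decreasing. So each entry of the key of $v$ is at least the entry at the same position in the key of $av$, and the final $\top$ is strictly greater. Hence $av<v$. Both properties extend from labels to non-empty prefixes by induction.\qed
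\end{proof}

\section{Conclusion}

A preference guarantees path equilibria exactly when it is included in a nonblocking relation. The palms without cycles already force inclusion in an E-prefix total order. The palms with cycles impose further constraints, and the example $\prec_e$ shows that these cannot always be met by a single strict weak order. They can when the preference is itself a strict weak order, when it has open lower sections, and in the routing setting.

Two points are not addressed here. The decision procedure is an exhaustive search within a large bound, and the complexity of the problem is not determined, even for finite preferences. Also, as in~\cite{LeRoux}, a node compares its sequence only with those induced by other strategies, so deviations that use memory are not considered.

\end{document}
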